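# A SHORT PROOF OF THE LIKELIHOOD RATIO DERIVATIVE FORMULA FOR STOCHASTIC RECURSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Glynn and L'Ecuyer on differentiability of the stationary distribution of a stochastic recursion, including its regenerative derivative formula. The likelihood ratio of a cycle is replaced by a signed weight that has the same derivative and no parameter-dependent denominator. We assume a small set with a uniform exponential return-time moment at the base parameter, a unique stationary distribution at nearby parameters, and differentiability of the innovation density in every $L^q$, $q<\infty$. The uniform minorization and the negative moments required by the original proof are not needed.

**Keywords:** Harris recurrent Markov chain, likelihood ratio, signed weight, regeneration.

## 1. Introduction

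This paper concerns Markov chains generated by a recursion

$$X_{n+1}=h(X_n,Z_{n+1}).\tag{1.1}$$

The states and the innovations $Z=(Z_n:n\ge1)$ take values in separable metric spaces, and $h$ is measurable. The innovations are i.i.d. with law $K_\theta$ and are independent of $X_0$. We write $P_\theta$ for the transition kernel and $\pi_\theta$ for the stationary distribution, and take the base value of the real parameter to be $\theta_0=0$.

The main result of Glynn and L'Ecuyer (1995), their Theorem 4, has two conclusions. Under recurrence, minorization and smoothness conditions recalled in Section 4:

i) $\pi_\theta g$ is differentiable at $0$, uniformly over $|g|\le f$, whenever $\pi_0f^{1+\delta}<\infty$ for some $\delta>0$;

ii) the derivative is given by a likelihood ratio (LR) formula over one regeneration cycle.

Our aim is a simpler proof of both. The original proof splits the chain at every $\theta$ and differentiates the LR between the split chains. That LR contains a random number of reciprocals of $m$-step transition densities. Controlling them (their Proposition 5) is the longest step of the proof and requires negative moments of the innovation density.

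Our starting point is that a true LR is unnecessary. Any weight on the cycle will do if the weighted occupation measure is invariant for $P_\theta$ and has non-zero mass. Even positivity is irrelevant: when $\pi_\theta$ is unique, every finite signed invariant measure is a multiple of it.

We use this freedom to replace a quotient by a difference. Let $\kappa$ be the LR of the innovations over the $m$ steps leading to a regeneration, and let $\hat\kappa$ be its conditional expectation given the endpoints. The true LR assigns these steps the factor $\kappa/\hat\kappa$. We assign them $1+\kappa-\hat\kappa$. All our factors are affine in the corresponding $\kappa$, so their differentiability is immediate, and the perturbed chain is never split.

Other proofs of differentiability go through operators or Poisson's equation; see Kartashov (1996), Heidergott, Hordijk and Weisshaupt (2006), and Rhee and Glynn (2023). The shortest we know is that of Theorem 2.3 in the preprint version of the last paper. It assumes a geometric drift function $V$ and differentiability of $P_\theta$ in the $V$-operator norm, and it invokes the bound of Glynn and Meyn (1996) for Poisson's equation. To obtain i) and ii) from it, one would still have to construct a suitable $V\ge f$, verify operator differentiability, and convert the resulting expression into the cycle formula. The proof below uses only basic measure theory, elementary martingales and the strong Markov property. In particular, it proves the regenerative ratio formula and the tail bound for the cycle length.

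Several ingredients are borrowed. Splitting is due to Athreya and Ney (1978) and Nummelin (1978). Tossing the splitting coin after observing the path appears in Glynn and L'Ecuyer (1995) and in Mykland, Tierney and Yu (1995). From Glynn and L'Ecuyer we also take the plan of differentiating a ratio of cycle expectations, the shrinkage constant $\beta$, the quantity $\hat\kappa$, and the final use of Hölder's inequality. Keeping the rank-one part of a kernel fixed while the remainder absorbs the perturbation is familiar from Kartashov's operator theory. Our contribution is the affine weight (3.3) and the argument built on it.

Section 2 differentiates a product with a random number of factors. Section 3 constructs the weight and shows that it represents $\pi_\theta$. Section 4 deduces the theorem, and Section 5 computes the weight in an example.

## 2. Products over a Random Horizon

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We say that $V(\theta)\to V$ *in all moments* if, for each $1\le q<\infty$, we have $\|V\|_q<\infty$ and $\|V(\theta)-V\|_q\to0$ as $\theta\to0$. By the Minkowski and Cauchy–Schwarz inequalities, this convergence is preserved by finite sums and products.

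Let $(\mathcal H_j:j\ge0)$ be a filtration, and let $\ell_j=\ell_j(\theta)$, $j\ge1$, be real $\mathcal H_j$-measurable random variables with $\ell_j(0)=1$. Put

$$\Delta_j=(\ell_j-1)/\theta,\qquad W_0=1,\qquad W_j=\ell_1\cdots\ell_j .$$

**Lemma 1.** *Let $N$ be a positive integer-valued random variable with $\Pr[N\ge j]\le Cr^j$ for all $j\ge0$, where $r<1$. Suppose that:*

i) *for each $j$, $\Delta_j\to D_j$ in all moments;*

ii) *for each $q\ge1$ there are constants $c_q,\epsilon_q>0$ such that $E[|\Delta_j|^q\mid\mathcal H_{j-1}]\le c_q^q$ for all $j$ and $0<|\theta|<\epsilon_q$.*

*Then $(W_N-1)/\theta\to\sum_{j=1}^ND_j$ in all moments. Moreover, for all small $|\theta|$,*

$$E\Big[\sum_{j=0}^N(1+j)|W_j|\Big]<\infty.\tag{2.1}$$

**Proof:** By ii) and successive conditioning,

$$\|W_j\|_q\le(1+c_q|\theta|)^j,\qquad\|W_{j-1}\Delta_j\|_q\le c_q(1+c_q|\theta|)^{j-1}.$$

Now telescope:

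$$\frac{W_N-1}{\theta}=\sum_{j\ge1}I(N\ge j)\,W_{j-1}\Delta_j .$$

By i), the $j$th term tends to $I(N\ge j)D_j$ in all moments. By Cauchy–Schwarz, its $L^q$ norm is at most $(Cr^j)^{1/(2q)}c_{2q}(1+c_{2q}|\theta|)^{j-1}$. For small $|\theta|$, one convergent geometric series dominates these bounds, so we may take the $L^q$ limit term by term. Likewise, $E[I(N\ge j)|W_j|]\le(Cr^j)^{1/2}(1+c_2|\theta|)^j$, which gives (2.1). □

## 3. Signed Weights for Recurrent Stochastic Recursions

From now on, the innovations have law $K_0$ under $\Pr$ and $E$. The notation $E_x$ specifies $X_0=x$. All functions are measurable, and $\mu g=\int g\,d\mu$. Our first assumption involves only the base parameter.

**(B1)** There are a non-empty measurable set $A$, an integer $m\ge0$, a probability $\varphi$, a function $\lambda$ with $\lambda_*=\inf_A\lambda>0$, and a number $z>1$ such that:

i) $P_0^m(x,\cdot)\ge\lambda(x)\varphi(\cdot)$ for $x\in A$;

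ii) $b=\sup_{x\in A}E_x[z^{T(A)}]<\infty$, where $T(A)=\inf\{n\ge1:X_n\in A\}$.

Start the chain with $X_0\sim\varphi$, and fix $\beta\in(0,1)$. We cut the path into blocks and toss a coin at the end of each block.

Suppose first that $m\ge1$. A block starting at $x$ has length $d(x)=m$ if $x\in A$, and $d(x)=1$ otherwise. Put $w(x,\cdot)=0$ for $x\notin A$. By B1 i), we can choose $w(x,y)\in[0,\beta]$ so that

$$w(x,y)P_0^m(x,dy)=\beta\lambda(x)\varphi(dy),\qquad x\in A.\tag{3.1}$$

The density $w$ can be taken jointly measurable, since the $\sigma$-field of the state space is countably generated.

If $m=0$, then B1 i) forces $A=\{x_*\}$ and $\varphi=\delta_{x_*}$ for some state $x_*$. In this case take $d\equiv1$ and $w(x,y)=I(y=x_*)$.

In both cases, set

$$t_0=0,\qquad t_j=t_{j-1}+d(X_{t_{j-1}}),\qquad w_j=w(X_{t_{j-1}},X_{t_j}).$$

Given $(X_0,Z)$, let $\eta_1,\eta_2,\ldots$ be independent Bernoulli variables with means $w_1,w_2,\ldots$. Define

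$$N=\inf\{j\ge1:\eta_j=1\},\qquad\tau=t_N,\qquad Y(g)=\sum_{n=0}^{\tau-1}g(X_n).$$

This is the regeneration cycle of Glynn and L'Ecuyer at $\theta=0$.

Let $\mathcal H_j$ be generated by $X_0$ and by the innovations and coins of the first $j$ blocks. Given $\mathcal H_{j-1}$, the length of block $j$ is known. Its innovations are i.i.d. with law $K_0$, because $w_1,\ldots,w_{j-1}$ do not involve them. Also,

$$E[\eta_j\mid\mathcal H_{j-1},Z]=w_j.\tag{3.2}$$

The following bound is standard; compare Nummelin (1984), Lemma 5.6.

**Proposition 1.** *Under B1, $\Pr[\tau>n]$ decays geometrically. Since $N\le\tau$, so does $\Pr[N>n]$.*

**Proof:** If $m=0$, then $\tau=T(A)$ and B1 ii) applies. For $m\ge1$, the blocks that start in $A$ begin at the times

$$\sigma_1=\inf\{n\ge0:X_n\in A\},\qquad\sigma_{i+1}=\inf\{n\ge\sigma_i+m:X_n\in A\}.$$

When $X_0=x\in A$, the time $\sigma_2$ is no later than the $m$th return to $A$. Hence

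$$b^m\ge E_x[z^{\sigma_2}]\ge\lambda_*E[z^{\sigma_1+m}],$$

where the second inequality uses B1 i) and the Markov property at time $m$. The strong Markov property then gives $E[z^{\sigma_i+m}]\le b^{mi}/\lambda_*$.

By (3.1), the coin of a block starting in $A$ equals $1$ with conditional probability at least $\beta\lambda_*$, given the earlier blocks. Therefore

$$\Pr[\tau>n]\le(1-\beta\lambda_*)^i+\Pr[\sigma_i+m>n]\le(1-\beta\lambda_*)^i+z^{-n}b^{mi}/\lambda_* .$$

Take $i=\lceil\alpha n\rceil$, with $\alpha>0$ so small that $b^{m\alpha}<z$. □

We next introduce the perturbation.

**(B2)** For $\theta$ near $0$, $K_\theta$ has a density $k_\theta$ with respect to $K_0$, with $k_0\equiv1$. There is a function $k'$ such that $(k_\theta(Z_1)-1)/\theta\to k'(Z_1)$ in all moments.

The LR of the innovations in block $j$ and its derivative are

$$\kappa_j=\prod_{t_{j-1}<n\le t_j}k_\theta(Z_n),\qquad s_j=\sum_{t_{j-1}<n\le t_j}k'(Z_n).$$

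For a variable $V_j$ attached to block $j$, write $\hat V_j=E[V_j\mid\mathcal H_{j-1},X_{t_j}]$. Let $\xi_j=(w_j-\eta_j)/(1-w_j)$ if $m\ge1$, and $\xi_j=0$ if $m=0$. Then $\xi_j$ does not depend on $\theta$, and $|\xi_j|\le(1-\beta)^{-1}$. Define

$$\ell_j=\kappa_j+\xi_j(\hat\kappa_j-1),\qquad D_j=s_j+\xi_j\hat s_j.\tag{3.3}$$

Parts a) and b) of the next lemma explain this choice. The weight $\ell_j$ changes the law of the innovations to $K_\theta$, while keeping $\varphi$ as the law at regeneration.

**Lemma 2.** *Assume B1 and B2. Then:*

a) $E[\ell_j\mid\mathcal H_{j-1},Z]=\kappa_j$;

b) $E[\ell_j\eta_jg(X_{t_j})\mid\mathcal H_{j-1}]=0$ *for every bounded $g$ with $\varphi g=0$;*

c) *the variables in (3.3) satisfy conditions i) and ii) of Lemma 1.*

**Proof:** Part a) holds because $E[\xi_j\mid\mathcal H_{j-1},Z]=0$, by (3.2).

Part b) is trivial if $m=0$, since then $\eta_jg(X_{t_j})=\eta_jg(x_*)=0$. If $m\ge1$, then $\xi_j=-1$ on $\{\eta_j=1\}$, so

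$$\ell_j\eta_j=(1+\kappa_j-\hat\kappa_j)\eta_j .$$

Averaging over the coin replaces $\eta_j$ by $w_j$, which is determined by $\mathcal H_{j-1}$ and $X_{t_j}$. Thus $E[\ell_j\eta_j\mid\mathcal H_{j-1},X_{t_j}]=w_j$. By the definition of $w$, $E[w_jg(X_{t_j})\mid\mathcal H_{j-1}]$ is a multiple of $\varphi g=0$.

For c), fix $d\in\{1,m\}$. By B2 and telescoping,

$$\frac1\theta\Big(\prod_{n=1}^dk_\theta(Z_n)-1\Big)\to\sum_{n=1}^dk'(Z_n)\quad\text{in all moments.}$$

Conditioning on $\mathcal H_{j-1}$, we see that $R_j=(\kappa_j-1)/\theta$ satisfies i) and ii), with limit $s_j$. Now $\Delta_j=R_j+\xi_j\hat R_j$. The map $V_j\mapsto V_j+\xi_j\hat V_j$ is linear and does not depend on $\theta$. By Jensen's inequality, it multiplies conditional $L^q$ norms given $\mathcal H_{j-1}$ by at most $1+(1-\beta)^{-1}$. Hence i) and ii) pass to $\Delta_j$, with limit $D_j$. □

Put $W=\ell_1\cdots\ell_N$ and $D=D_1+\cdots+D_N$. Lemma 1 now gives (2.1) and

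$$(W-1)/\theta\to D\quad\text{in all moments.}\tag{3.4}$$

Our last assumption is uniqueness.

**(B3)** For $\theta$ near $0$, $P_\theta$ has exactly one stationary probability $\pi_\theta$.

**Proposition 2.** *Assume B1–B3. For all small $|\theta|$, including $\theta=0$, and all bounded $g$,*

$$E[WY(g)]=E[W\tau]\;\pi_\theta g.\tag{3.5}$$

**Proof:** By (2.1), $\nu g=E[WY(g)]$ defines a finite signed measure $\nu$. We claim that $\nu(g-P_\theta g)=0$ for bounded $g$. Subtracting a constant from $g$, we may assume $\varphi g=0$. The process

$$M_n=g(X_n)+\sum_{i=0}^{n-1}(g-P_\theta g)(X_i)$$

is a martingale when the innovations have law $K_\theta$. So Lemma 2 a) gives

$$E[\ell_jM_{t_j}\mid\mathcal H_{j-1}]=E[\kappa_jM_{t_j}\mid\mathcal H_{j-1}]=M_{t_{j-1}} .$$

Thus $(W_jM_{t_j})$ is an $(\mathcal H_j)$-martingale with mean $\varphi g=0$. Since $|M_{t_j}|$ is at most a constant times $1+j$, (2.1) and dominated convergence justify stopping it at $N$:

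$$0=E[WM_\tau]=E[Wg(X_\tau)]+\nu(g-P_\theta g).$$

As $\{N\ge j\}\in\mathcal H_{j-1}$, Lemma 2 b) shows that

$$E[Wg(X_\tau)]=\sum_{j\ge1}E\big[I(N\ge j)W_{j-1}\,\ell_j\eta_jg(X_{t_j})\big]=0 .$$

This proves $\nu=\nu P_\theta$.

It follows that $|\nu|\le|\nu|P_\theta$. Both sides have the same finite mass, so they are equal. The positive measures $|\nu|\pm\nu$ are therefore invariant, and by B3 they are multiples of $\pi_\theta$. Hence so is $\nu$, whose total mass is $E[W\tau]$. □

## 4. The Derivative of the Stationary Distribution

It remains to differentiate (3.5).

**Theorem 1.** *Assume B1–B3 and let $1<p<\infty$. The formula*

$$\pi'g=\frac{E[(Y(g)-\tau\,\pi_0g)\,D]}{E[\tau]}\tag{4.1}$$

*defines a finite signed measure $\pi'$ and holds for every $g\in L^p(\pi_0)$. For all small $|\theta|$, every such $g$ is $\pi_\theta$-integrable, and*

$$\lim_{\theta\to0}\ \sup_{\pi_0|g|^p\le1}\left|\frac{\pi_\theta g-\pi_0g}{\theta}-\pi'g\right|=0.\tag{4.2}$$

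**Proof:** At $\theta=0$ we have $W=1$, so (3.5) and monotone convergence give $E[Y(|g|^p)]=E[\tau]\,\pi_0|g|^p$. Also $Y(|g|)\le\tau Y(|g|^p)^{1/p}$. With $q=p/(p-1)$, Hölder's inequality therefore yields, for any random variable $V$,

$$E\big[|V|\,Y(|g|)\big]\le\|\tau V\|_q\,\big(E[\tau]\,\pi_0|g|^p\big)^{1/p}.\tag{4.3}$$

By Proposition 1 and (3.4), $\|\tau D\|_q$ is finite, $\|\tau W\|_q$ is finite for small $|\theta|$, and $E[W\tau]\to E[\tau]\ge1$.

Taking $V=D$ in (4.3) proves the assertions about $\pi'$. Taking $V=W$ and applying (3.5) to $|g|\wedge n$ shows that $\pi_\theta|g|<\infty$ for $g\in L^p(\pi_0)$. Dominated convergence then extends (3.5) to all such $g$.

Now let $\pi_0|g|^p\le1$ and $\bar g=g-\pi_0g$. Then $E[Y(\bar g)]=0$ and $\pi_0|\bar g|^p\le2^p$. Applying (3.5) to $\bar g$ gives

$$\frac{\pi_\theta g-\pi_0g}{\theta}-\pi'g=E[V_\theta Y(\bar g)],\qquad\text{where}\quad V_\theta=\frac{W-1}{\theta\,E[W\tau]}-\frac{D}{E[\tau]} .$$

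By (4.3), this is at most $2E[\tau]^{1/p}\|\tau V_\theta\|_q$ in absolute value. The bound does not depend on $g$, and it tends to $0$ by (3.4). □

We finally check that Theorem 1 contains the original statement. The hypotheses of Glynn and L'Ecuyer are as follows, for $\theta$ in a neighborhood of $0$.

**(A4)** The chain is positive Harris recurrent under each $P_\theta$.

**(A5)** There are $A$, $m\ge0$, $\varphi$ and $\lambda\ge0$, independent of $\theta$, such that $\inf_A\lambda>0$ and $P_\theta^m(x,\cdot)\ge\lambda(x)\varphi(\cdot)$ for all $x$. Under each $P_\theta$, from every initial state, $A$ is a.s. visited infinitely often.

**(A6)** $K_\theta$ has a density $k_\theta$ with respect to $K_0$.

**(A7)** i) The density is continuously differentiable in $\theta$. ii) For each $q>0$ there is $\epsilon>0$ with $E[\sup_{|\theta|<\epsilon}|\partial_\theta k_\theta(Z_1)|^q]<\infty$. iii) For each real $r$, $E[\sup_{|\theta|<\epsilon}k_\theta(Z_1)^r]\to1$ as $\epsilon\to0$.

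**(A8)** The set $A$ satisfies B1 ii).

Their formula involves the derivative $\tilde L'(0)$ of the LR of a cycle. For $m\ge1$, define $\gamma$ by $\tau=\sigma_\gamma+m$, and put

$$U_i=(X_{\sigma_i},X_{\sigma_i+m}),\qquad p_m'(x,y)=E_x\Big[\sum_{n=1}^mk'(Z_n)\Bigm|X_m=y\Big].$$

Their equations (2.13) and (4.7) then read

$$\tilde L'(0)=\sum_{n=1}^{\tau}k'(Z_n)+\sum_{i=1}^{\gamma-1}\frac{w(U_i)}{1-w(U_i)}\,p_m'(U_i)-p_m'(U_\gamma).\tag{4.4}$$

For $m=0$, only the first sum is present.

**Corollary 1 (Glynn and L'Ecuyer 1995, Theorem 4).** *Assume A4–A8, and let $f\ge0$ satisfy $\pi_0f^{1+\delta}<\infty$ for some $\delta>0$. Then*

$$\lim_{\theta\to0}\ \sup_{|g|\le f}\left|\frac{\pi_\theta g-\pi_0g}{\theta}-\pi'g\right|=0,$$

*where $\pi'$ is the finite signed measure*

$$\pi'(\cdot)=\frac1{E[\tau]}\,E\Big[\tilde L'(0)\sum_{n=0}^{\tau-1}\big(I(X_n\in\cdot)-\pi_0(\cdot)\big)\Big].$$

**Proof:** A5 and A8 imply B1, and A4 implies B3. By the mean value theorem and dominated convergence, A6 and A7 i)–ii) imply B2, with $k'=\partial_\theta k_\theta|_{\theta=0}$. The set $\{g:|g|\le f\}$ is bounded in $L^{1+\delta}(\pi_0)$, so Theorem 1 gives the limit.

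It remains to see that $D=\tilde L'(0)$. The terms $s_j$ in (3.3) add up to the first sum in (4.4), which settles the case $m=0$. Let $m\ge1$. A block starting outside $A$ has $\xi_j=0$. For the block starting at $\sigma_i$, the Markov property gives $\hat s_j=p_m'(U_i)$. For this block, $\xi_j$ equals $w(U_i)/(1-w(U_i))$ if $i<\gamma$, and $-1$ if $i=\gamma$. These are the remaining terms of (4.4). □

**Remark 1.** Condition A7 iii) was not used, and A5 was used only at $\theta=0$. The convergence in (4.2) is uniform over a whole ball of $L^p(\pi_0)$, with no common envelope $f$. As in the original theorem, the chain may be periodic.

## 5. An Example

The weight can be negative even for the simplest recursion, $X_{n+1}=Z_{n+1}$. Let $K_0$ be standard normal and let $k_\theta(y)=(1+\theta y)^2/(1+\theta^2)$. Then B1–B3 hold with $A=\mathbb R$, $m=1$, $\lambda\equiv1$ and $\varphi=K_0$. For $\theta\ne0$, the density vanishes quadratically at $y=-1/\theta$. Hence A7 iii) fails, and no positive multiple of $\varphi$ minorizes $P_\theta$.

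Here $w\equiv\beta$ and $\hat\kappa_j=\kappa_j$. The time $\tau$ is geometric with mean $1/\beta$ and is independent of the path. Formula (3.3) gives

$$W=\prod_{n=1}^{\tau-1}\frac{k_\theta(Z_n)-\beta}{1-\beta},$$

which is negative with positive probability when $\theta\neq0$. Each factor has mean one, so for bounded $g$ and small $|\theta|$,

$$E[WY(g)]=K_0g+E[\tau-1]\,\frac{K_\theta g-\beta K_0g}{1-\beta}=\frac{K_\theta g}{\beta}.$$

This agrees with (3.5), since $\pi_\theta=K_\theta$.

## References

[1] Athreya, K. B. and P. Ney (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245**, 493–501.

[2] Glynn, P. W. and P. L'Ecuyer (1995). Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Prob.* **27**, 1019–1053. Numbering follows the version of June 5, 1995.

[3] Glynn, P. W. and S. P. Meyn (1996). A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* **24**, 916–931.

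[4] Heidergott, B., A. Hordijk and H. Weisshaupt (2006). Measure-valued differentiation for stationary Markov chains. *Math. Oper. Res.* **31**, 154–172.

[5] Kartashov, N. V. (1996). *Strong Stable Markov Chains*. VSP, Utrecht.

[6] Mykland, P., L. Tierney and B. Yu (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* **90**, 233–241.

[7] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie* **43**, 309–318.

[8] Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge University Press.

[9] Rhee, C.-H. and P. W. Glynn (2023). Lyapunov conditions for differentiability of Markov chain expectations. *Math. Oper. Res.*, doi:10.1287/moor.2022.1328. Preprint version: arXiv:1707.03870.
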